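\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title[Completing weak phase retrieval]{Completing weak phase retrievable frames and projections to phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 55M20, 14P10.}
\keywords{Real Hilbert frames, Fusion frames, Phase retrieval, Weak phase retrieval, Borsuk--Ulam theorem.}

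\begin{abstract}
Suppose a family of $k$-dimensional subspaces does weak phase retrieval in $\RR^n$. How many measurements must be added so that it does phase retrieval? We show that the answer is bounded for $k=1$ and $k=n-1$, and of order $n$ in the worst case for every other $k$. Precisely: (1) One added vector is enough for frames, and three are enough for hyperplanes; (2) $\lfloor n/2\rfloor$ added vectors are always enough, and this is sharp for each $2\le k\le n-2$; (3) For each $2\le k\le n-2$ there is a weak phase retrievable family which needs at least $\lfloor n/90\rfloor$ more measurements, even if these are projections of any rank or arbitrary continuous functions. This happens although the family leaves at most two candidates for each signal, up to sign.
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval for Hilbert space frames began with Balan, Casazza and Edidin \cite{BCE}, and its version for projections was developed in \cite{CCPW,Ed}. Weak phase retrieval asks only that two signals with the same measurements have the same signs, or opposite signs, wherever both are non-zero. It was introduced for vectors in \cite{BCNT,BCGJT}, and for projections by Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby \cite{ACRHD}. For later work on these notions see \cite{AAK,CA,TH}.

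A theme of \cite{ACRHD} and of its sequel \cite{CA} is that weak phase retrieval by vectors is very near to phase retrieval. Those papers make this precise by describing the pairs of signals which can be confused. Here we measure the gap in another way. \emph{Given a family which does weak phase retrieval, how many measurements must we add to it to get phase retrieval?} This differs from asking for the smallest families with either property, because the given family is fixed and may be large.

The only earlier result of this kind that we know is \cite[Corollary 3.9]{BCGJT}: a weak phase retrievable frame with exactly $2n-2$ vectors is full spark, so one more vector gives phase retrieval. We have not found the question raised for projections. There the available bound is $2n-1$, which comes from ignoring the given family \cite{CCPW,Ed}.

We show that one vector is enough for every weak phase retrievable frame, and three for every such family of hyperplanes. For subspaces of any other dimension, planes included, the situation is different. If we add vectors, the worst case is exactly $\lfloor n/2\rfloor$. Our main result, Theorem \ref{T:main}, says that the worst case is still linear in $n$ when we may add arbitrary continuous measurements. In the examples proving this, only one bit of information about the signal is missing.

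Topology has been used before to bound the total number of measurements in phase retrieval, through non-embedding theorems for projective spaces \cite{HMW,WX}. We need only the Borsuk--Ulam theorem. The work lies in building a family which confuses a whole sphere of signals, of dimension proportional to $n$, and yet never violates weak phase retrieval.

Section 2 collects definitions and tools. In Section 3 we bound the ambiguities of a weak phase retrievable family, and in Section 4 we deduce the upper bounds. Section 5 turns systems of bilinear equations into weak phase retrievable families and gives the first lower bounds. The main theorem is proved in Section 6. Section 7 lists some open problems.

\section{Preliminaries}

Throughout, $n\ge2$, all families are finite, and all projections are orthogonal. We write $[m]=\{1,\dots,m\}$ and let $\{e_j\}$ be the canonical basis. The coordinates of a vector $x$ are $x(j)$, and $|x|$ is the vector with coordinates $|x(j)|$. A subspace is identified with the projection onto it, and a non-zero measurement vector with the line it spans.

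For projections $\{P_i\}_{i=1}^m$ on $\RR^n$ put
\[
\Phi(x)=\big(\|P_ix\|^2\big)_{i=1}^m,\qquad B(u,v)=\big(\langle P_iu,v\rangle\big)_{i=1}^m .
\]
Then
\begin{equation}\label{E:polar}
\Phi(u+v)-\Phi(u-v)=4B(u,v).
\end{equation}

\begin{definition}
The family $\{P_i\}_{i=1}^m$ does {\bf phase retrieval} if $\Phi(x)=\Phi(y)$ implies $x=\pm y$. It does {\bf norm retrieval} if $\Phi(x)=\Phi(y)$ implies $\|x\|=\|y\|$.
\end{definition}

\begin{definition}[\cite{BCNT,ACRHD}]
Vectors $x,y\in\RR^n$ {\bf weakly have the same phase} if the products $x(j)y(j)$, $j\in[n]$, are all non-negative or all non-positive. The family $\{P_i\}_{i=1}^m$ does {\bf weak phase retrieval} if this holds whenever $\Phi(x)=\Phi(y)$.
\end{definition}

\begin{definition}
Projections $\{Q_l\}_{l=1}^r$ {\bf complete} the family $\{P_i\}_{i=1}^m$ if the two families together do phase retrieval.
\end{definition}

A family of vectors in $\RR^D$ is {\bf full spark} if any $D$ of its members are linearly independent.

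\begin{theorem}[\cite{BCE}]\label{T:BCE}
A full spark family of at least $2D-1$ vectors does phase retrieval in $\RR^D$.
\end{theorem}

As in \cite{CCPW}, we can take this family to be a union of two orthonormal bases. Indeed, each minor is a non-zero analytic function on the connected group $SO(D)$, so some orthogonal matrix has no zero minor. Its columns together with the canonical basis are full spark.

\begin{theorem}[Borsuk--Ulam, see \cite{Ma}]\label{T:BU}
If $F$ is a continuous map from the unit sphere of $\RR^D$ to $\RR^r$ and $r<D$, then $F(a)=F(-a)$ for some $a$.
\end{theorem}

We also use the dimension theory of semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. If $f$ is a semialgebraic map on a semialgebraic set $X$ and every fiber of $f$ has dimension at most $e$, then
\begin{equation}\label{E:dim}
\dim f(X)\le \dim X\le \dim f(X)+e .
\end{equation}
A property holds {\bf generically} on a product of Grassmannians if it holds outside a semialgebraic subset of smaller dimension. In particular it holds almost everywhere.

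\section{Weak Phase Retrieval Leaves Few Ambiguities}

The next proposition and lemma are the versions for projections of results on vectors in \cite[Corollary 3.5]{BCGJT}, \cite[Section 7]{ACRHD} and \cite[Theorem 8]{CA}. The proofs use the same ideas.

\begin{proposition}\label{P:criterion}
For projections $\{P_i\}_{i=1}^m$ on $\RR^n$ the following are equivalent:
\begin{enumerate}
\item The family does weak phase retrieval.
\item If $u,v$ are unit vectors and $B(u,v)=0$, then $|u|=|v|$.
\end{enumerate}
In this case $\Phi(x)\ne0$ for all $x\neq0$.
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$: By \eqref{E:polar}, $u+v$ and $u-v$ weakly have the same phase. So the numbers $u(j)^2-v(j)^2$ are all non-negative or all non-positive. Their sum is zero, so each is zero.

$(2)\Rightarrow(1)$: Let $\Phi(x)=\Phi(y)$. We may assume $x\ne\pm y$. Write
\begin{equation}\label{E:uv}
x=su+tv,\qquad y=su-tv,\qquad \|u\|=\|v\|=1,\quad s,t>0.
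\end{equation}
By \eqref{E:polar} we have $B(u,v)=0$. Hence $x(j)y(j)=(s^2-t^2)u(j)^2$ for all $j$.

Finally, if $\Phi(u)=0$ for a unit vector $u$, then $B(u,e_1)=B(u,e_2)=0$. Now (2) gives $e_1=|u|=e_2$, which is impossible.
\end{proof}

For a weak phase retrievable family, define
\[
\cT=\{(p,q):\ p,q\text{ are disjointly supported},\ \|p\|^2+\|q\|^2=1,\ \Phi(p)=\Phi(q)\}.
\]
This set is semialgebraic. By Proposition \ref{P:criterion}, both vectors of a pair in $\cT$ are non-zero.

\begin{lemma}\label{L:pairs}
Assume weak phase retrieval. If $\Phi(x)=\Phi(y)$ and $x\ne\pm y$, then there are $(p,q)\in\cT$ and real numbers $\alpha>|\gamma|$ with
\[
x=\alpha p+\gamma q,\qquad y=\gamma p+\alpha q .
\]
Consequently, for every projection $Q$,
\begin{equation}\label{E:Q}
\|Qx\|^2-\|Qy\|^2=(\alpha^2-\gamma^2)\big(\|Qp\|^2-\|Qq\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x,y$ as in \eqref{E:uv} and put $p=(u+v)/2$, $q=(u-v)/2$, $\alpha=s+t$ and $\gamma=s-t$. Since $|u|=|v|$, the supports of $p$ and $q$ are disjoint. Also $\|p\|^2+\|q\|^2=1$ and $\Phi(p)-\Phi(q)=B(u,v)=0$. The two formulas follow by expanding.
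\end{proof}

\begin{theorem}\label{T:few}
Let $\{P_i\}_{i=1}^m$ do weak phase retrieval in $\RR^n$. Then:
\begin{enumerate}
\item Up to sign, at most $n$ signals have the same measurements.
\item $\dim\cT\le\lfloor n/2\rfloor-1$.
\item The signals which are not determined up to sign form a set of dimension at most $\lfloor n/2\rfloor+1$. In particular, for $n\ge3$ almost every signal is determined up to sign.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\Phi(x)=\Phi(y)$ and $x\neq\pm y$, and apply Lemma \ref{L:pairs}. If $\gamma=0$, then $x,y$ have disjoint supports. If $\gamma\ne0$, they have the same support $J$, with $|J|\ge2$, and each ratio $y(j)/x(j)$ is $\gamma/\alpha$ or $\alpha/\gamma$. So after replacing $y$ by $-y$ if needed,
\begin{equation}\label{E:exp}
y(j)=e^{s\epsilon_j}x(j)\quad(j\in J),\qquad\text{where } s\ne0,\ \epsilon_j=\pm1,
\end{equation}
and both values of $\epsilon_j$ occur.

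Suppose a third vector $w\ne\pm x,\pm y$ has the same measurements and support $J$. In the same way we may write $w(j)=e^{t\delta_j}x(j)$ with $t\ne0$ and $\delta_j=\pm1$. Applying \eqref{E:exp} to the pair $y,w$ shows that $(s\epsilon_j-t\delta_j)^2$ does not depend on $j\in J$. Hence $\epsilon_j\delta_j$ is constant. Changing the sign of $t$ if needed, we have $\delta_j=\epsilon_j$ for all $j$, and $0,s,t$ are distinct.

Split $x=x_++x_-$ according to the sign of $\epsilon_j$. The function
\[
f(\tau)=\sum_{i=1}^m\|P_i(e^{\tau}x_++e^{-\tau}x_-)\|^2=C_1e^{2\tau}+C_2+C_3e^{-2\tau}
\]
has $C_1,C_3>0$ by Proposition \ref{P:criterion}, so it is strictly convex. But $f(0)=f(s)=f(t)$, a contradiction.

So among signals with given measurements, different supports are disjoint. Up to sign, a support of size one carries at most one signal and a larger support carries at most two. This proves (1).

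(2) For $I\subset[n]$ consider the cone
\[
\{(p,q)\in\RR^I\times\RR^{I^c}:\Phi(p)=\Phi(q)\}.
\]
By (1), its projections to $\RR^I$ and to $\RR^{I^c}$ have finite fibers. By \eqref{E:dim}, its dimension is at most $\min(|I|,n-|I|)\le\lfloor n/2\rfloor$. The set $\cT$ consists of the unit vectors of these finitely many cones.

(3) By Lemma \ref{L:pairs}, these signals lie in the image of $\cT\times\RR^2$ under the map $(p,q,\alpha,\gamma)\mapsto\alpha p+\gamma q$.
\end{proof}

The next example shows that (1) is sharp. Example \ref{X:vectors} will do the same for (2) and (3).

\begin{example}\label{X:cube}
Take the frame of all vectors $\epsilon\in\{-1,1\}^n$. The numbers
\[
\langle x,\epsilon\rangle^2=\|x\|^2+2\sum_{i<j}\epsilon(i)\epsilon(j)x(i)x(j)
\]
determine $x(i)x(j)$ for all $i\ne j$. So $\Phi(x)=\Phi(y)$ gives $x(i)y(i)\cdot x(j)y(j)\ge0$, and the frame does weak phase retrieval. The signals $e_1,\dots,e_n$ all have the same measurements.
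\end{example}

\section{Completing Weak Phase Retrievable Families}

We first turn a bound on $\dim\cT$ into a completion. The dimension count is of the kind used in \cite{BCE,Ed}.

\begin{lemma}\label{L:generic}
Assume weak phase retrieval. Let $r>\dim\cT$ and $1\le k_1,\dots,k_r\le n-1$. Then generic projections $Q_1,\dots,Q_r$ of ranks $k_1,\dots,k_r$ complete the family.
\end{lemma}

\begin{proof}
Let $G_l$ be the Grassmannian of projections of rank $k_l$, and let $G=\prod_l G_l$. Fix $(p,q)\in\cT$. Since $p,q$ are non-zero and orthogonal, some $k_l$-dimensional subspace contains $p$ and is orthogonal to $q$. So the polynomial $Q\mapsto\|Qp\|^2-\|Qq\|^2$ is not identically zero on the connected analytic manifold $G_l$. Its zero set therefore has dimension less than $\dim G_l$. By \eqref{E:dim}, the set
\[
\{(p,q,Q_1,\dots,Q_r)\in\cT\times G:\ \|Q_lp\|=\|Q_lq\|\text{ for all }l\}
\]
has dimension at most $\dim\cT+\dim G-r<\dim G$, and so does its image in $G$. By \eqref{E:Q}, every tuple outside this image completes the family.
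\end{proof}

\begin{theorem}\label{T:upper}
Let the subspaces $\{W_i\}_{i=1}^m$ do weak phase retrieval in $\RR^n$.
\begin{enumerate}
\item The family is completed by $\lfloor n/2\rfloor$ generic subspaces of any prescribed dimensions between $1$ and $n-1$. In particular, it is completed by $\lfloor n/2\rfloor$ vectors.
\item If every $W_i$ is a line, the family is completed by one generic vector.
\item If every $W_i$ is a line or a hyperplane, the family is completed by three vectors.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Combine Theorem \ref{T:few} and Lemma \ref{L:generic}.

(2) We argue as in \cite[Theorem 3.7]{BCGJT}. Let the unit vector $x_i$ span $W_i$, and put $E_I=\{x_i:i\in I\}^\perp$ for $I\subset[m]$. Take $(p,q)\in\cT$. The vectors $u=p+q$ and $v=p-q$ have norm one, and $\langle u,x_i\rangle\langle v,x_i\rangle=0$ for all $i$. So $u\in E_I$ and $v\in E_{I^c}$ for some $I$.

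Every unit vector $u'\in E_I$ has $B(u',v)=0$, and hence $|u'|=|v|$. Thus $E_I$ has finitely many unit vectors and must be a line. This leaves finitely many possibilities for $u$, and then for $v$, since $|v|=|u|$. So $\cT$ is finite and Lemma \ref{L:generic} applies with $r=1$.

(3) Let $x_i$ be a unit vector which spans $W_i$ or is normal to it. By (2) we may assume $W_1=x_1^\perp$. Add the vector $x_1$. The larger family still does weak phase retrieval, and for it $B(u,v)=0$ if and only if
\[
\langle u,v\rangle=0\quad\text{and}\quad\langle u,x_i\rangle\langle v,x_i\rangle=0\ \text{ for all }i .
\]
The argument of (2) now shows that $E_I\cap v^\perp$ is a line, so $\dim E_I\le2$. Hence $u$ lies in a fixed finite union of circles, and each $u$ allows finitely many $v$. So $\dim\cT\le1$ for the larger family, and two more vectors complete it.
\end{proof}

\section{Weak Phase Retrieval from Bilinear Equations}

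All of our lower bounds come from one construction.

\begin{definition}
Let $\cB$ be a finite set of real bilinear forms on $\RR^N\times\RR^N$. A {\bf solution} of $\cB$ is a pair $(u,v)$ with $u\ne0$, $v\ne0$ and $\beta(u,v)=0$ for all $\beta\in\cB$. We call $\cB$ {\bf balanced} if every solution satisfies $|v|=\lambda|u|$ for some $\lambda>0$.
\end{definition}

For $n\ge2N$, $u,v\in\RR^N$ and $h\in\RR^{n-2N}$, put
\[
z(u,v,h)=\Big(\frac{v+u}{\sqrt2},\ \frac{v-u}{\sqrt2},\ h\Big)\in\RR^n,\qquad z(u,v)=z(u,v,0).
\]
This is an orthogonal change of variables.

\begin{proposition}\label{P:realize}
Let $N\ge2$, $n\ge2N$ and $2\le k\le n-2$. Let $\cB$ be a balanced set of bilinear forms on $\RR^N\times\RR^N$, each of rank at most two. There is a family of at most $4n+|\cB|$ subspaces of $\RR^n$, all of dimension $k$, such that for $x\ne\pm y$ the following are equivalent:
\begin{enumerate}
\item $\Phi(x)=\Phi(y)$.
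\item $x=z(u,v)$ and $y=\pm z(-u,v)$ for a solution $(u,v)$ of $\cB$.
\end{enumerate}
This family does weak phase retrieval and norm retrieval. Up to sign, at most two signals have the same measurements.
\end{proposition}

\begin{proof}
Let $H_1$ be the subspace of all $z(u,0,h)$ and $H_2$ the subspace of all $z(0,v,h)$. Note that $H_1^\perp\subset H_2$ and $H_2^\perp\subset H_1$. Also,
\begin{equation}\label{E:neutral}
|\langle z(u,v),\psi\rangle|=|\langle z(-u,v),\psi\rangle|\quad\text{for all }\psi\in H_1\cup H_2 .
\end{equation}

\medskip
\noindent{\bf Step 1}: The first $4n$ subspaces.

For $l=1,2$, use Theorem \ref{T:BCE} to choose two orthonormal bases of $H_l$ whose union does phase retrieval in $H_l$. Extend each of them by an orthonormal basis of $H_l^\perp$. This gives four orthonormal bases of $\RR^n$, all contained in $H_1\cup H_2$.

Following \cite{CCPW}, we replace each basis by $n$ subspaces. The projections onto spans of $k$ basis vectors span all operators which are diagonal in that basis. This is because their differences span the traceless diagonal operators, and their trace is not zero. Choose $n$ of them which still span. Their measurements determine, and are determined by, the moduli of the coefficients in that basis.

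Suppose $x=z(u,v,h)$ and $y=z(u',v',h')$ agree on these $4n$ measurements. Phase retrieval in $H_1$ and $H_2$ gives signs $\epsilon_1,\epsilon_2$ with
\[
(u',h')=\epsilon_1(u,h),\qquad (v',h')=\epsilon_2(v,h).
\]
If $x\ne\pm y$, then $\epsilon_1=-\epsilon_2$. So $h=0$ and $y=\pm z(-u,v)$, and both $u$ and $v$ are non-zero. Conversely, by \eqref{E:neutral}, every such pair agrees on these measurements.

\medskip
\noindent{\bf Step 2}: One subspace for each $\beta\in\cB$.

After rescaling $\beta$, the singular value decomposition gives
\[
\beta(u,v)=\sum_{l=1}^2\sin(2\alpha_l)\langle u,f_l\rangle\langle v,g_l\rangle,
\]
where $\{f_1,f_2\}$ and $\{g_1,g_2\}$ are orthonormal and $\alpha_l=0$ is allowed. Since $k-2\le n-4$, we can choose $k-2$ orthonormal vectors in $H_1\cup H_2$ which are orthogonal to the four vectors $z(f_l,0)$, $z(0,g_l)$. Let $P_\beta$ project onto the span of these $k-2$ vectors and the two orthonormal vectors
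\[
z(\cos\alpha_l\, f_l,\ \sin\alpha_l\, g_l),\qquad l=1,2.
\]
Then $P_\beta$ has rank $k$, and \eqref{E:neutral} gives
\[
\|P_\beta z(u,v)\|^2-\|P_\beta z(-u,v)\|^2=2\beta(u,v).
\]
With Step 1, this proves that (1) and (2) are equivalent.

\medskip
The vectors $z(u,v)$ and $z(-u,v)$ have the same norm, and each determines the other. Each product of corresponding coordinates is zero or has the form
\[
\tfrac12\big(v(j)^2-u(j)^2\big)=\tfrac12(\lambda^2-1)u(j)^2,
\]
since $\cB$ is balanced. The remaining assertions follow.
\end{proof}

We can now see that $\lfloor n/2\rfloor$ vectors may be needed.

\begin{example}\label{X:vectors}
Let $n\ge4$, $N=\lfloor n/2\rfloor$ and $2\le k\le n-2$. Let $\cB$ consist of the forms $u(i)v(j)-u(j)v(i)$. Its solutions are the pairs $(u,\lambda u)$ with $u\ne0$ and $\lambda\ne0$, so it is balanced. Take the family given by Proposition \ref{P:realize}. Its undetermined signals $z(u,\lambda u)$ form a set of dimension $N+1$.

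Given fewer than $N$ vectors, choose $u\ne0$ so that $z(u,0)$ is orthogonal to all of them. Since $z(u,u)-z(-u,u)=2z(u,0)$, these vectors do not separate $z(u,u)$ from $z(-u,u)$. So fewer than $\lfloor n/2\rfloor$ vectors cannot complete the family.
\end{example}

The family in Example \ref{X:vectors} is completed by a single subspace, namely the span of $e_1,\dots,e_N$. Indeed, its squared measurements of $z(\pm u,\lambda u)$ are $\frac12(\lambda\pm1)^2\|u\|^2$, and these differ. One might hope that a well chosen subspace always suffices. This fails for every $n\ge6$.

\begin{example}\label{X:six}
Let $N=3$ and let $\cB$ consist of
\[
u(1)v(2)-u(2)v(1),\qquad u(2)v(3)-u(3)v(2),\qquad u(1)v(3)+u(3)v(1).
\]
A solution has $|u(i)||v(j)|=|u(j)||v(i)|$ for all $i,j$, so $\cB$ is balanced. The polygonal path through
\[
(e_1,e_1),\quad(e_2,e_2),\quad(e_3,e_3),\quad(-e_1,e_1)
\]
consists of solutions. For any continuous $\mu:\RR^n\to\RR$, the function $\mu(z(u,v))-\mu(z(-u,v))$ takes opposite values at the ends of this path. So it vanishes somewhere on the path. Hence no single subspace completes the family given by Proposition \ref{P:realize}.
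\end{example}

\section{Completion Can Require Linearly Many Measurements}

\begin{theorem}\label{T:main}
Let $n\ge90$ and $2\le k\le n-2$. There is a family of at most $14n$ subspaces of $\RR^n$, all of dimension $k$, such that:
\begin{enumerate}
\item It does weak phase retrieval and norm retrieval.
\item Up to sign, at most two signals have the same measurements.
\item If $r<\lfloor n/90\rfloor$ and $\mu:\RR^n\to\RR^r$ is continuous, then there are $x\ne\pm y$ with $\Phi(x)=\Phi(y)$ and $\mu(x)=\mu(y)$.
\end{enumerate}
In particular, the family cannot be completed by fewer than $\lfloor n/90\rfloor$ subspaces, whatever their dimensions.
\end{theorem}

The proof takes five lemmas. The aim is to replace the path in Example \ref{X:six} by a sphere of large dimension. The coordinates of $u$ and $v$ will be the values of two matrix polynomials $U$ and $V$ at $1,\dots,M$. One set of equations will make $V(j)$ and $U(j)$ proportional for each $j$. The other equations will force the factors of proportionality to have the same modulus, while leaving their signs free.

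We identify $\RR^2$ with $\CC$. For $\zeta,\zeta'\in\CC$ put
\[
L(\zeta,\zeta')=\frac12\begin{pmatrix}\re(\zeta'+\zeta)&\im(\zeta-\zeta')\\ \im(\zeta+\zeta')&\re(\zeta'-\zeta)\end{pmatrix}.
\]
This is a real linear isomorphism from $\CC^2$ onto the real $2\times2$ matrices. If $\zeta'$ is real, then $L(\zeta,\zeta')$ is symmetric with trace $\zeta'$. For $\theta,\phi\in\RR^2$,
\begin{equation}\label{E:L}
\theta\phi^T=L(\theta\phi,\theta\bar\phi),
\end{equation}
where the products on the right are products of complex numbers.

Let $\cS$ be the $9$-dimensional space of real symmetric $4\times4$ matrices
\[
X=\begin{pmatrix}X_1&X_0\\X_0^T&X_2\end{pmatrix}\quad\text{with $2\times2$ blocks and}\quad\tr X_1=\tr X_2 .
\]
We give $\cS$ the Frobenius norm. Define real linear maps $c_0:\cS\to\RR$ and $c_1,c_2:\cS\to\CC$ by
\[
c_0(X)=\tr X_1,\qquad X_0=L(c_1(X),c_2(X)).
\]
The {\bf top half} of $X$ is the $2\times4$ matrix $(X_1\ X_0)$, and the {\bf bottom half} is $(X_0^T\ X_2)$.

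\begin{definition}
Matrices $X,Y\in\cS$ are {\bf matched} if:
\begin{enumerate}
\item[(M1)] $\det(f,g)=0$ for each column $f$ of the top half of $X$ and each column $g$ of the top half of $Y$;
\item[(M2)] the same holds for the bottom halves;
\item[(M3)] for all $i,j,i',j'\in\{1,2\}$,
\[
X_1(i,j)\,Y_2(i',j')=X_0(i,i')\,Y_0(j,j')=Y_1(i,j)\,X_2(i',j').
\]
\end{enumerate}
\end{definition}

These are $16+16+32=64$ bilinear equations, each of rank at most two. For $\xi,\eta\in\RR$ and unit vectors $\theta,\phi\in\RR^2$ put
\[
K(\xi,\eta;\theta,\phi)=\begin{pmatrix}\eta\,\theta\theta^T&\xi\,\theta\phi^T\\ \xi\,\phi\theta^T&\eta\,\phi\phi^T\end{pmatrix}\in\cS .
\]
By \eqref{E:L}, this matrix $K$ satisfies
\begin{equation}\label{E:K}
c_0(K)=\eta,\qquad |c_1(K)|=|c_2(K)|=|\xi|,\qquad\|K\|^2=2\xi^2+2\eta^2 .
\end{equation}

\begin{lemma}\label{L:matched}
For every $\lambda\in\RR$ the matrices
\[
X=K(\xi,\eta;\theta,\phi),\qquad Y=\lambda K(\eta,\xi;\theta,\phi)
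\]
are matched. Conversely, any two non-zero matched matrices have this form.
\end{lemma}

\begin{proof}
For the given matrices (M1) and (M2) are clear. The three products in (M3) all equal $\lambda\xi\eta\,\theta(i)\theta(j)\phi(i')\phi(j')$.

Now let $X,Y$ be non-zero and matched. We first show that none of their four halves is zero. Suppose the top half of $X$ is zero. Then $X_2$ is a non-zero real symmetric $2\times2$ matrix of trace zero, so it is invertible. By (M2) the bottom half of $Y$ is zero, and so $Y_1\ne0$. But $X_0=0$, so (M3) says that every entry of $Y_1$ times every entry of $X_2$ is zero. This is a contradiction. The conditions are unchanged if we exchange top and bottom, or $X$ and $Y$, so the other three halves are non-zero too.

By (M1), all columns of both top halves are therefore multiples of one unit vector $\theta$. By (M2), all columns of both bottom halves are multiples of one unit vector $\phi$. By symmetry of the matrices and the trace condition,
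\[
X=K(\xi,\eta;\theta,\phi),\qquad Y=K(\xi',\eta';\theta,\phi)
\]
for some real $\xi,\eta,\xi',\eta'$. Now (M3) reads $\eta\eta'=\xi\xi'$. Since $(\xi,\eta)\ne(0,0)$, this means $(\xi',\eta')=\lambda(\eta,\xi)$ for some $\lambda$.
\end{proof}

Fix an integer $d\ge0$ and put
\[
M=10d+2,\qquad N=9M.
\]
Fix linear coordinates on $\cS$. A polynomial $U:\RR\to\cS$ of degree less than $M$ corresponds to the vector $u\in\RR^N$ which lists the coordinates of $U(1),\dots,U(M)$. By Lagrange interpolation this correspondence is a linear isomorphism. For any function $f$ on $\RR$, write $f^+(\tau)=f(\tau+1)$. We impose three conditions on a pair $U,V$ of such polynomials:
\begin{enumerate}
\item[(E1)] $U(\tau)$ and $V(\tau)$ are matched for all $\tau\in\RR$.
\item[(E2)] The following polynomial identities hold:
\[
c_0(V)\,c_1(U)^+=c_0(V)^+\,c_2(U),\qquad c_0(U)\,c_1(V)^+=c_0(U)^+\,c_2(V).
\]
\item[(E3)] $U(j)$ and $V(j)$ are linearly dependent for each $j\in[M]$.
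\end{enumerate}

\begin{lemma}\label{L:balanced}
Conditions {\rm(E1)--(E3)} are equivalent to the vanishing of a set $\cB_d$ of at most $172M$ bilinear forms on $\RR^N\times\RR^N$, each of rank at most two. The set $\cB_d$ is balanced.
\end{lemma}

\begin{proof}
Take real and imaginary parts in (E2). Then (E1) and (E2) consist of $64+4$ real polynomial identities of degree at most $2M-2$. It is enough to impose them at $2M-1$ points. Since $c_0$ is real valued, each resulting form is a difference of two products, each of a linear functional of $u$ with a linear functional of $v$. So it has rank at most two. Condition (E3) is the vanishing of $\binom92=36$ minors of size two for each $j$. In all we have $68(2M-1)+36M\le172M$ forms.

Let $U\ne0$ and $V\ne0$ satisfy (E1)--(E3), and put
\[
\rho(\tau)=\frac{\|V(\tau)\|}{\|U(\tau)\|}.
\]
Outside a finite set of $\tau$, both $U(\tau)$ and $V(\tau)$ are non-zero. There Lemma \ref{L:matched} and \eqref{E:K} give
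\[
|c_0(V)|=\rho\,|c_1(U)|=\rho\,|c_2(U)|,\qquad |c_1(V)|=|c_2(V)|=\rho\,|c_0(U)|,
\]
and
\begin{equation}\label{E:normU}
\|U\|^2=2|c_1(U)|^2+2c_0(U)^2 .
\end{equation}
Taking moduli in (E2), we find that outside a finite set
\[
(\rho-\rho^+)\,|c_1(U)|\,|c_1(U)^+|=0,\qquad(\rho-\rho^+)\,|c_0(U)|\,|c_0(U)^+|=0 .
\]
By \eqref{E:normU}, at least one of $c_0(U)$ and $c_1(U)$ is a non-zero polynomial. Hence $\rho=\rho^+$ outside a finite set. So $\rho^2$ is a rational function of period one, and it must be constant. Thus there is a $\lambda>0$ with
\[
\|V(\tau)\|=\lambda\|U(\tau)\|,
\]
and by continuity this holds for every real $\tau$. With (E3) we get $V(j)=\pm\lambda U(j)$ for each $j\in[M]$. Therefore $|v|=\lambda|u|$.
\end{proof}

It remains to find a sphere of solutions. The complex polynomials of degree at most $d$ form a real vector space of dimension $2d+2$. Let $\Sigma$ be its unit sphere, for the Euclidean norm of the coefficients. The next lemma is the classical Fej\'er--Riesz factorization on the line. We include the proof because we need the continuity.

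\begin{lemma}\label{L:outer}
There is a continuous map $a\mapsto b_a$ from $\Sigma$ to the complex polynomials of degree at most $d$ such that $|b_a(\tau)|=|a(\tau)|$ for all real $\tau$, and $b_{-a}=b_a$.
\end{lemma}

\begin{proof}
Replace each zero of $a$ in the open upper half plane by its conjugate, and then multiply by a suitable unimodular constant. This gives a polynomial $b$ such that $|b|=|a|$ on $\RR$, $b$ has no zero in the open upper half plane, and $b(\sqrt{-1})>0$. These three properties determine $b$. Indeed, the polynomial $|a|^2$ determines the zeros of $b$ and the modulus of its leading coefficient, and the last property fixes the argument. Call this polynomial $b_a$. Clearly $b_{-a}=b_a$.

Let $a_\nu\to a$ in $\Sigma$. The polynomials $b_{a_\nu}$ are uniformly bounded on $[0,1]$, so their coefficients are bounded. Any limit point $b$ has $|b|=|a|$ on $\RR$, so $b\ne0$. By Hurwitz's theorem $b$ has no zero in the open upper half plane, and then $b(\sqrt{-1})>0$. So $b=b_a$, which proves continuity.
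\end{proof}

The use of general position in the next lemma follows the proofs of Kneser's conjecture by B\'ar\'any \cite{Ba} and Greene \cite{Gr}.

\begin{lemma}\label{L:signs}
There are real polynomials $\xi_a,\eta_a$ of degree at most $6d+1$, depending continuously on $a\in\Sigma$, such that
\[
\xi_a\ne0,\qquad\xi_{-a}=\xi_a,\qquad\eta_{-a}=-\eta_a,\qquad|\xi_a(j)|=|\eta_a(j)|\ \text{ for all }j\in[M].
\]
\end{lemma}

\begin{proof}
Choose real linear functionals $\ell_1,\dots,\ell_M$ of $a$, any $2d+2$ of which are linearly independent. Put
\[
g_a(\tau)=\sum_{\substack{J\subset[M]\\|J|=4d+1}}\ \prod_{i\in J}\max(\ell_i(a),0)\prod_{i\in[M]\setminus J}(\tau-i).
\]
Let $\xi_a=g_a+g_{-a}$ and $\eta_a=g_a-g_{-a}$. The continuity and the parities are clear, and the degrees are at most $M-(4d+1)=6d+1$.

If $\ell_j(a)\le0$, then $g_a(j)=0$. For the terms with $j\in J$ have coefficient zero, and the other terms vanish at $j$. So for each $j\in[M]$ one of $g_a(j)$ and $g_{-a}(j)$ is zero. This gives $|\xi_a(j)|=|\eta_a(j)|$.

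At most $2d+1$ of the numbers $\ell_i(a)$ are zero. So at least $8d+1$ are non-zero, and $4d+1$ of these have the same sign. Hence the coefficient of $\tau^{6d+1}$ in $\xi_a$ is a sum of non-negative terms, one of which is positive. Thus $\xi_a\ne0$.
\end{proof}

\begin{lemma}\label{L:sphere}
There is a continuous map $a\mapsto(u_a,v_a)$ from $\Sigma$ to the solutions of $\cB_d$ such that $u_{-a}=-u_a$ and $v_{-a}=v_a$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_a$ and $\eta=\eta_a$. Define polynomials in the real variable $\tau$ by
\[
A=a\,\overline{b_a},\qquad R=a\,\bar a .
\]
They are non-zero and have degree at most $2d$. By Lemma \ref{L:outer}, $|A|=R$ on $\RR$. Put
\[
F_0=L(AR^+,RA^+),\qquad F_1=L(AA^+,RR^+),\qquad F_2=L(A\overline{A^+},RR^+),
\]
and
\[
U_a=\begin{pmatrix}\eta F_1&\xi F_0\\ \xi F_0^T&\eta F_2\end{pmatrix},\qquad
V_a=\begin{pmatrix}\xi F_1&\eta F_0\\ \eta F_0^T&\xi F_2\end{pmatrix}.
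\]
The matrices $F_1$ and $F_2$ are symmetric with trace $RR^+$, so $U_a$ and $V_a$ take values in $\cS$. Their degrees are at most $(6d+1)+4d=M-1$. They depend continuously on $a$. They are non-zero, because $c_1(U_a)=\xi AR^+$ and $c_0(V_a)=\xi RR^+$ are non-zero polynomials.

Replacing $a$ by $-a$ changes the signs of $A$, $F_0$ and $\eta$, and leaves $R$, $F_1$, $F_2$ and $\xi$ fixed. So $U_{-a}=-U_a$ and $V_{-a}=V_a$. We now check the three conditions.

\medskip
\noindent{\bf (E1)}: Fix $\tau$ with $RR^+\ne0$. The numbers $w=A/R$ and $w^+=A^+/R^+$ have modulus one. Choose $\theta\in\CC$ with $\theta^2=ww^+$ and put $\phi=w\bar\theta$. Then $|\theta|=|\phi|=1$ and
\[
\theta\phi=w,\qquad\theta\bar\phi=w^+,\qquad\phi^2=w\overline{w^+}.
\]
By \eqref{E:L},
\[
F_0=RR^+\,\theta\phi^T,\qquad F_1=RR^+\,\theta\theta^T,\qquad F_2=RR^+\,\phi\phi^T .
\]
So $U_a=RR^+K(\xi,\eta;\theta,\phi)$ and $V_a=RR^+K(\eta,\xi;\theta,\phi)$ at $\tau$. These are matched by Lemma \ref{L:matched}. The finitely many remaining values of $\tau$ follow by continuity.

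\medskip
\noindent{\bf (E2)}: We have $c_0(V_a)=\xi RR^+$, $c_1(U_a)=\xi AR^+$ and $c_2(U_a)=\xi RA^+$. So both sides of the first identity equal
\[
\xi\,\xi^+\,R\,R^+R^{++}A^+ .
\]
The second identity is the same computation with $\eta$ in place of $\xi$.

\medskip
\noindent{\bf (E3)}: For $j\in[M]$ we have $\eta(j)=\epsilon\,\xi(j)$ with $\epsilon=\pm1$. Hence $V_a(j)=\epsilon\,U_a(j)$.

\medskip
We take $u_a,v_a\in\RR^N$ to be the vectors corresponding to $U_a,V_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $d=\lfloor(n-36)/180\rfloor$. Then
\[
2N=18M=180d+36\le n<180d+216,
\]
and so $\lfloor n/90\rfloor\le2d+2$. By Lemma \ref{L:balanced} we may apply Proposition \ref{P:realize} to $\cB_d$. This gives a family of $k$-dimensional subspaces satisfying (1) and (2). Their number is at most
\[
4n+172M\le4n+\frac{172}{18}\,n<14n .
\]

Let $\mu:\RR^n\to\RR^r$ be continuous with $r<\lfloor n/90\rfloor$. Since $r<2d+2$, Theorem \ref{T:BU} applies to the map $a\mapsto\mu(z(u_a,v_a))$ on $\Sigma$. By Lemma \ref{L:sphere}, there is an $a\in\Sigma$ for which
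\[
x=z(u_a,v_a)\quad\text{and}\quad y=z(u_{-a},v_{-a})=z(-u_a,v_a)
\]
satisfy $\mu(x)=\mu(y)$. Since $u_a$ and $v_a$ are non-zero, $x\ne\pm y$. Since $(u_a,v_a)$ is a solution of $\cB_d$, Proposition \ref{P:realize} gives $\Phi(x)=\Phi(y)$. This proves (3).
\end{proof}

Continuity cannot be dropped from Theorem \ref{T:main}. By (2), there is a discontinuous function with values in $\{0,1\}$ which separates all confused pairs.

To summarize, let $\kappa(n,k)$ be the least $r$ such that every weak phase retrievable family of $k$-dimensional subspaces of $\RR^n$ can be completed by $r$ subspaces of arbitrary dimensions. Let $\kappa_1(n,k)\ge\kappa(n,k)$ be the same number when only vectors may be added. Theorems \ref{T:upper} and \ref{T:main} and Examples \ref{X:cube} and \ref{X:vectors} give the following.

\begin{corollary}
For every $n\ge2$:
\begin{enumerate}
\item $\kappa(n,1)=\kappa_1(n,1)=1$ and $\kappa_1(n,n-1)\le3$.
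\item If $2\le k\le n-2$, then
\[
\Big\lfloor\frac n{90}\Big\rfloor\le\kappa(n,k)\le\kappa_1(n,k)=\Big\lfloor\frac n2\Big\rfloor .
\]
\end{enumerate}
\end{corollary}

\section{Open Problems}

We have found the order of growth of $\kappa(n,k)$, but not the best constant.

\begin{problem}
Does $\kappa(n,2)/n$ converge, and is the limit less than $1/2$?
\end{problem}

One subspace always completes a weak phase retrievable family when $n\le3$, by Theorem \ref{T:upper}. By Example \ref{X:six} this is false when $n\ge6$.

\begin{problem}
Can every weak phase retrievable family in $\RR^4$ or $\RR^5$ be completed by one subspace?
\end{problem}

Weak phase retrieval also makes sense over the complex numbers \cite{BCGJT}.

\begin{problem}
Can every weak phase retrievable frame in $\CC^n$ be completed by a number of vectors which does not depend on $n$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{ACRHD} F. Akrami, P. G. Casazza, A. Rahimi, M. A. Hasankhani Fard and B. Daraby, \emph{A note on (weak) phase and norm retrievable real Hilbert space frames and projections}, arXiv:2110.06868 (2021).

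\bibitem{AAK} F. Arabyani-Neyshaburi, A. A. Arefijamaal and R. A. Kamyabi-Gol, \emph{Characterization of (weak) phase retrieval dual frames}, arXiv:2301.05045 (2023).

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{Ba} I. B\'ar\'any, \emph{A short proof of Kneser's conjecture}, J. Combin. Theory Ser. A 25 (1978), 325--326.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018 (2016).

\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. 436 (2016), 131--137.

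\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, Houston J. Math. 42 (2016), 537--558.

\bibitem{CA} P. G. Casazza and F. Akrami, \emph{Classifying weak phase retrieval}, arXiv:2301.03520 (2023).

\bibitem{Ed} D. Edidin, \emph{Projections and phase retrieval}, Appl. Comput. Harmon. Anal. 42 (2017), 350--359.

\bibitem{Gr} J. E. Greene, \emph{A new short proof of Kneser's conjecture}, Amer. Math. Monthly 109 (2002), 918--920.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{Ma} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, Berlin, 2003.

\bibitem{TH} T. T. Tran and P. T. Huynh, \emph{On phase and norm retrieval by subspaces}, arXiv:2601.01111 (2026).

\bibitem{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. 47 (2019), 423--446.

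\end{thebibliography}

\end{document}
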